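# Sharp Limits of Reward-Shock Stability for In-Context Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a bandit policy optimizer remembers one perturbed reward when the original and perturbed runs share all their random numbers. Yu et al. (2026) introduced In-Context Policy Optimization (ICPO), a linearized form of Follow-the-Regularized-Leader (FTRL) designed for one linear attention layer. They proved that it forgets such a shock when its normalized step size is of order $1/(t\sqrt K)$, where $K$ is the number of arms. We determine how far this guarantee extends. For ICPO, the threshold is $(1+o(1))\log K/t$. For importance-weighted FTRL with step size $t^{-\alpha}$, $1/2\le\alpha<1$, the worst-case effect of one shock on the policy is $\Theta(t^{1-2\alpha})$ with three or more arms and $\Theta(t^{1-2\alpha}/\log t)$ with two. At the standard step size $t^{-1/2}$ and with three arms, any nonzero change to one reward can therefore alter a constant fraction of all later actions. The lower bound persists, up to logarithms, for other regularizers. In contrast, a simple elimination policy has $\tilde O(\sqrt T)$ regret and shock effect $O(T^{-1/2})$.

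## 1 Introduction

An agent that improves its responses in context often scores those responses itself, so some of its rewards will be wrong. Yu et al. (2026) model this process as a $K$-armed bandit. They start from importance-weighted FTRL, replace the importance weights by a penalty on pull counts, and show that linear self-attention can imitate the resulting update. They then perturb one reward, hold all other randomness fixed, and prove that the two policies approach each other at a polynomial rate.

This guarantee needs a step size proportional to $1/t$, with a constant of order $K^{-1/2}$. Such a step size keeps the logits small, so the policy hardly moves toward the best arm. One might hope that the restriction comes from the analysis, or at worst from dropping the importance weights. After all, FTRL tolerates adversarial rewards, and one reward contributes only $O(\eta_t)$ to its logits at step size $\eta_t$. This leads to the question:

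<p align="center"><i>How fast can a policy optimizer learn and still forget a single reward?</i></p>

We answer it for both updates. Our contributions are:

- We locate the threshold for ICPO (Theorem 4.1). The admissible gain rises from $O(K^{-1/2})$ to $(1-\varepsilon)\log K$, at every noise level. At $(1+\varepsilon)\log K$ there is a task on which no nonzero shock is forgotten.

- Our main result gives the exact order of the shock effect for importance-weighted FTRL (Theorem 4.3). It is $t\eta_t^2$ for $K\ge3$ and $t\eta_t^2/\log t$ for $K=2$, even for shocks as small as $\exp(-c\,t\eta_t)$. The rates hold for every Lipschitz sampler, including inverse-CDF and Gumbel-max sampling.

- We show that changing the regularizer or removing forced exploration gains at most logarithmic factors (Theorem 4.6). An elimination policy avoids the amplification (Proposition 5.1).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $e_i$ for the standard basis, and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. We set $\operatorname{osc}x=\max_ix_i-\min_ix_i$ and $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$. Positive constants $c,C$ may change between lines. They may depend on the fixed parameters of a statement, including $K$, but never on $s,t,T$ or the shock $\delta$.

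## 2 Related Work

**In-Context Reinforcement Learning.** Lin et al. (2023) and Liang and Lai (2026) show that transformers can implement bandit and policy-improvement algorithms. The closest work is Yu et al. (2026), whose stability question and coupling we adopt. Our results concern the update rules, so they apply to any network that imitates those rules exactly.

**Stability of Bandit Algorithms.** Chen and Lu (2026) show that minimax-optimal algorithms have highly variable pull counts on tied arms, and Halder et al. (2026) prove a related instability for EXP3. These results concern variation between independent runs, which does not imply sensitivity to one reward. For example, full-information exponential weights with $\eta_t=t^{-1/2}$ fluctuates on tied arms, yet one reward moves its policy by only $O(t^{-1/2})$. Wang et al. (2026) bound single-reward influences for a stabilized index policy. Rege (2026) separates replay from interventional influence in a two-round bandit. Replicable bandits (Esfandiari et al., 2023) share the seed but resample every reward. We know of no earlier matching bounds on the long-run effect of one reward on FTRL.

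**Urns and Noise-Driven Separation.** The lock-in behind Theorem 4.1 is classical for nonlinear urns (Hill et al., 1980), and the scale $\log K$ is familiar from the mean-field Potts model (Ellis and Wang, 1990). Theorem 4.3 is motivated by diffusions with square-root noise. They are pathwise unique in one dimension (Yamada and Watanabe, 1971), whereas rough flows in higher dimensions can split (Le Jan and Raimond, 2002). Our $x\log x$ potential is of Yamada–Watanabe type. We use no theorem from these works.

## 3 Preliminaries

In round $t$ the agent draws $A_t\sim p_t$ and observes $r_t=w_{A_t}+\epsilon_t$. The task is $w\in\mathbb R^K$, and the noise is i.i.d. with mean zero. For $\gamma\in(0,1)$ let
$$\psi_\gamma(x)=(1-\gamma)\operatorname{softmax}(x)+\gamma\mathbf 1/K .$$

**The Two Updates.** Let $n_t=\sum_{u\le t}e_{A_u}$ and $g_t=\sum_{u\le t}r_ue_{A_u}$. The ICPO update with matrices $U,V$ is
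$$p_{t+1}=\psi_\gamma\big(\eta_t(Ug_t+Vn_t)\big).\tag{1}$$
Yu et al. take $U$ positive definite and $V=-\lambda U$. The importance-weighted FTRL update with link $\psi$ is
$$p_{t+1}=\psi(\eta_tX_t),\qquad X_t=\Pi\sum_{u\le t}\frac{r_u}{p_{u,A_u}}e_{A_u}.\tag{2}$$
Both start from zero logits. The choice $\psi=\psi_\gamma$ gives EXP3 (Auer et al., 2002).

**Definition 3.1 (Coupled runs).** A *sampler* maps a distribution $p$ and a random seed to an arm with law $p$. Two coupled runs use the same sampler, the same seeds and the same noise $\epsilon_t$. The seeds and noise variables are mutually independent. The second run, marked by tildes, observes $r_s+\delta$ in round $s$. We write $\Delta p_t=\tilde p_t-p_t$, and call the shock *forgotten* if $\mathbb E\|\Delta p_t\|\to0$.

**Assumption 3.2 (Lipschitz sampler).** There is a constant $L$ such that, with a shared seed, the arms drawn from $p$ and $\tilde p$ differ with probability at most $L\|p-\tilde p\|$.

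We assume this throughout. Inverse-CDF sampling, used by Yu et al., satisfies it because a disagreement requires the seed to fall between corresponding partial sums. For Gumbel-max sampling the probability is at most $\|p-\tilde p\|_1$ (Daliri et al., 2024, Theorem 3). Any coupling disagrees with probability at least $\frac12\|p-\tilde p\|_1$. Hence $\mathbb E\|\Delta p_t\|$ and $\mathbb P(A_t\ne\tilde A_t)$ have the same order.

**The Existing Guarantee.** For update (1) with $\eta_t=\eta_1/t$, define the *gain*
$$\beta=(1-\gamma)\,\eta_1\,\|V+U\operatorname{Diag}(w)\| .$$
The stability theorem of Yu et al. gives the bound $Cs^{-1}(t/s)^{b-1}|\delta|$, where $b$ equals $\beta\sqrt{K/8}$ plus a term proportional to the noise level. The bound decays only if $b<1$, which requires $\beta<\sqrt{8/K}$.

## 4 Theoretical Limits of Reward-Shock Stability

### 4.1 The Threshold for ICPO

**Theorem 4.1 (Critical Gain).** *Fix $\gamma,\varepsilon\in(0,1)$ and let $K\ge K_0(\gamma,\varepsilon)$. Consider update (1) with noise $\mathcal N(0,\sigma^2)$, for any $\sigma>0$.*

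*(a) Let $U,V,w$ be arbitrary, with $\eta_t=\eta_1/t$ and $\beta\le(1-\varepsilon)\log K$. Then for $|\delta|\le1$ and $s\le t$,*
$$\mathbb E\|\Delta p_{t+1}\|\le\frac Cs\Big(\frac ts\Big)^{b_K-1},\qquad b_K=3K^{-\varepsilon}\log K<1.$$

*(b) Let $U=I$, $V=-\lambda I$ and $w=(\lambda+1)\mathbf 1$, so that $V+U\operatorname{Diag}(w)=I$. If $(1-\gamma)t\eta_t\ge(1+\varepsilon)\log K$ for all large $t$, then no shock $\delta\neq0$, in any round $s$, is forgotten.*

**Remark 4.2.** The best stability condition that depends only on the gain is thus $\beta<(1+o(1))\log K$. The proof of (a) also shows that, with probability $1-O(t^{-2})$, every arm has probability at most $3K^{-\varepsilon}+\gamma/K$. In this range the loop never concentrates on an arm.

### 4.2 The Exact Rate for FTRL

The failure in Theorem 4.1(b) comes from bias: an arm gains score merely by being played. Importance weighting removes this bias, and the expected score difference between the two runs then stays constant. The next theorem shows that action sampling still amplifies the shock.

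From now on the noise is uniform on $[-\frac14,\frac14]$ and tasks lie in $\mathcal W=[-\frac34,\frac34]^K$, so rewards lie in $[-1,1]$.

**Theorem 4.3 (Amplification of One Reward).** *Fix $K\ge2$, $\gamma\in(0,1)$, $\eta_1>0$ and $\alpha\in[\frac12,1)$. Consider update (2) with $\psi=\psi_\gamma$ and $\eta_t=\eta_1t^{-\alpha}$. There is a constant $C$ such that, whenever $0<|\delta|\le1$, $t\ge2s$ and $t^{1-\alpha}\ge C\log(e/|\delta|)$,*
$$\frac{\rho_t}{C}\le\sup_{w\in\mathcal W}\mathbb E\|\Delta p_{t+1}\|\le C\rho_t,\qquad
\rho_t=\begin{cases}t^{1-2\alpha},&K\ge3,\\ t^{1-2\alpha}/\log t,&K=2.\end{cases}$$
*For $\alpha=\frac12$, the lower bound holds on the fixed task $w=-\frac12\mathbf 1$.*

The exponent $\alpha=\frac12$ is the usual tuning for $O(\sqrt T)$ regret against the best $\gamma$-mixed arm. At this tuning, two-armed FTRL forgets, but only at rate $1/\log t$. With three or more arms, $\liminf_t\mathbb P(A_t\ne\tilde A_t)$ is bounded below by a positive constant independent of $s$ and of $0<|\delta|\le1$.

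**Remark 4.4.** The bound of Yu et al. is linear in $|\delta|$. Theorem 4.3 applies to shocks of size $\exp(-ct^{1-\alpha})$, so for FTRL with these step sizes no such bound holds, even with a polynomially growing prefactor.

**Remark 4.5.** Let $D=\tilde X-X$. The runs disagree with probability about $\eta_t\|D\|$, and each disagreement moves $D$ by order one. This suggests $\|D\|\approx t\eta_t$. The difficulty is that disagreements stop near $D=0$, where the process might spend nearly all its time. We show that agreeing rounds push $D$ away from zero, and that a third arm forces jumps transverse to $D$. Two arms leave no transverse direction, which costs exactly one logarithm.

Call $\psi$ a *monotone link* if it is a $C^1$ map from $\mathbb R^K$ into the interior of the simplex, is invariant under adding multiples of $\mathbf 1$, and has $\partial_j\psi_i<0$ for $i\ne j$. The link $\psi_\gamma$ is monotone. So are the Shannon, Tsallis (exponent in $(0,1)$) and log-barrier links without forced exploration. Indeed, these have the form $\psi_i(x)=f(x_i-\nu(x))$ with $f'>0$, which gives $\partial_j\psi_i=-f_i'f_j'/\sum_kf_k'$.

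**Theorem 4.6 (Other Regularizers).** *Fix $K\ge2$, a monotone link and $a>0$. Run (2) for $T$ rounds on $w=-\frac12\mathbf 1$, with constant step size $\eta\le a/\sqrt T$ and a shock $0<|\delta|\le1$ in round 1. If $\eta T\ge C\log(e/|\delta|)$, then*
$$\mathbb E\,\#\{t\le T:A_t\ne\tilde A_t\}\ \ge\ c\Big(\frac{\eta T}{\log(\eta T)}\Big)^2 .$$
*The constants do not depend on $\eta$.*

With $\eta\asymp T^{-1/2}$, this covers the standard loss-based forms of EXP3 and Tsallis FTRL. One reward changes $\Omega(T/\log^2T)$ of their actions.

## 5 A Shock-Stable Elimination Policy

For comparison, we show that low regret does not require this sensitivity. Algorithm 1 is successive elimination (Even-Dar et al., 2006) with randomized deletions, an idea from private and replicable bandits (Sajed and Sheffet, 2019; Esfandiari et al., 2023). Each deletion is visible in the action sequence, so the policy depends on the context alone.

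**Algorithm 1: Randomized Elimination.** Start with $\mathcal A=[K]$ and $S_i=0$ for all $i$. Repeat the following cycle until $T$ rounds have been played.

1. Play each $i\in\mathcal A$ once, in order, and add its reward to $S_i$.
2. For each $i\in\mathcal A$ in order, provided $|\mathcal A|\ge2$, set
$$\theta=\min\Big\{1,\ T^{-3}\exp\Big(\big(\max_{j\in\mathcal A}S_j-S_i\big)/\sqrt T\Big)\Big\}.$$
With probability $\theta$, play the first arm of $\mathcal A\setminus\{i\}$ and delete $i$. Otherwise play $i$. Ignore the reward in either case.

**Proposition 5.1.** *On every task in $\mathcal W$, Algorithm 1 has expected regret $O(K\sqrt T\log T)$. For $|\delta|\le1$ and $s\le t<T$, it satisfies $\mathbb E\|\Delta p_{t+1}\|\le C|\delta|/\sqrt T$.*

## 6 Conclusion

The stability guarantee for ICPO extends to gain $\log K$, and no condition on the gain alone can go further. Restoring importance weights permits every step size $t^{-\alpha}$ with $\frac12<\alpha<1$. With three or more arms, forgetting fails at $\alpha=\frac12$, exactly where FTRL reaches $\sqrt T$ regret.

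Our lower bounds use tied or nearly tied arms, and those for FTRL use negative rewards, that is, losses. They concern which actions are taken and do not assert a loss of reward. Theorem 4.1(a) is an unconditional bound for bounded shocks, and we do not claim that it is linear in $|\delta|$. The dependence on $K$ in Theorem 4.3 and the logarithmic factor in Theorem 4.6 remain open.

## Appendix A: Proofs and Technical Details

### A.1 Preliminaries and Key Lemmas

Let $\mathbb E_u$ denote expectation given both runs through round $u\ge s$. Let $\mathcal D_u=\{A_{u+1}\ne\tilde A_{u+1}\}$ and $q_u=\mathbb E_u1_{\mathcal D_u}$. For update (2), put
$$D_u=\tilde X_u-X_u,\qquad W_u=D_{u+1}-D_u,\qquad Z_u=\|X_u\|^2+\|\tilde X_u\|^2,$$
$$\mathcal L_u(B)=\{\eta_u\|X_u\|\le B,\ \eta_u\|\tilde X_u\|\le B\}.$$
Since $D_u\perp\mathbf 1$, we have $\operatorname{osc}D_u\asymp\|D_u\|$. Initially $|\delta|\le\operatorname{osc}D_s\le C$. We use three potentials:
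$$R(D)=\sqrt{1+\|D\|^2},\qquad G=1+R\log R,\qquad h(D)=\min\{0,\log\operatorname{osc}D\}.$$
For a potential $f$, write $f_u=f(D_u)$, and let $\mathsf d_uf=\mathbb E_uf_{u+1}-f_u$ be its drift.

Lemmas A.1–A.3 apply in two settings:

- the link is $\psi_\gamma$ and $u\ge s$ is arbitrary;
- the link is any monotone link and $\mathcal L_u(1)$ holds.

In both settings the step size is bounded, all coordinates of $p_{u+1}$ and $\tilde p_{u+1}$ are at least $c$, and $\nabla\psi$ is bounded between the two logit vectors. Within one-step proofs we drop time indices. Constants $c_B$ may also depend on $B$.

**Lemma A.1 (One-step estimates).**

1. *The increments of $X$ and $\tilde X$ are bounded and have conditional mean $\Pi w$. Moreover, $\mathbb E_uW_u=0$, $\|W_u\|\le C$ and $\mathbb E_u\|W_u\|\le Cq_u$.*
2. *$\frac12\|\Delta p_{u+1}\|\le q_u\le C\eta_u\|D_u\|$.*
3. *If coordinate $i$ of $D_u$ is maximal and coordinate $j$ is minimal, then $\Delta p_{u+1,i}\ge0\ge\Delta p_{u+1,j}$. On $\mathcal L_u(B)$, $\Delta p_{u+1,i}\ge c_B\eta_u\|D_u\|$.*

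*Proof.* Item 2 follows from Assumption 3.2, the total variation bound and the bound on $\nabla\psi$.

The importance-weighted estimates are bounded and unbiased. If both runs play $k$, then
$$W=-\frac{r\,\Delta p_k}{p_k\tilde p_k}\,\Pi e_k,\tag{3}$$
which has norm at most $Cq$. Disagreement has probability $q$, so item 1 follows.

Shift invariance gives $\Delta p_i=\eta\sum_{k\ne i}m_{ik}(D_i-D_k)$, where $m_{ik}=-\int_0^1\partial_k\psi_i(\eta X+v\eta D)\,dv>0$. On $\mathcal L_u(B)$, compactness gives $m_{ik}\ge c_B$. This proves item 3. ∎

Call $w\in[-\frac34,-\frac12]^K$ a *loss task*. Its rewards lie in $[-1,-\frac14]$. On a loss task, if $A=i$ and $\tilde A=j\ne i$, then
$$W=\Pi\Big(\frac{|r|}{p_i}e_i-\frac{|\tilde r|}{\tilde p_j}e_j\Big),\qquad W_i-W_j=\frac{|w_i|-\epsilon}{p_i}+\frac{|w_j|-\epsilon}{\tilde p_j}\ge\frac12 .\tag{4}$$

**Lemma A.2 (Convex potentials).** *On a loss task,*
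$$\mathsf d_uR\ge cR_u^{-3}\Big(q_u+\mathbb E_u\big[\|D_u\wedge W_u\|^21_{\mathcal D_u}\big]\Big),\qquad \mathsf d_uG\ge c\,q_u/R_u .$$
*If $K=2$, then $\mathsf d_uG\le C\eta_u$ on every task in $\mathcal W$.*

*Proof.* Because $\mathbb E_uW=0$, Taylor's formula gives
$$\mathsf d_uf=\mathbb E_u\int_0^1(1-v)\,W^\top\nabla^2f(D+vW)\,W\,dv .$$
At $y=D+vW$ we have $R(y)\asymp R(D)$ and $\|y\wedge W\|=\|D\wedge W\|$. Direct differentiation gives
$$W^\top\nabla^2R(y)W=\frac{\|W\|^2+\|y\wedge W\|^2}{R(y)^3},\qquad\nabla^2G=\frac IR+(\log R)\nabla^2R .$$
Both Hessians are positive semidefinite, so for lower bounds we may discard the agreement event. On $\mathcal D_u$ we have $\|W\|\ge c$ by (4). This proves both lower bounds.

For $K=2$, all these vectors lie on one line and the wedge term vanishes. Then $W^\top\nabla^2G\,W\le2\|W\|^2/R$, and Lemma A.1 gives $\mathsf d_uG\le Cq/R\le C\eta$. ∎

**Lemma A.3 (Repulsion from zero).** *There are constants $0<x_0<x_1$ such that, on a loss task,*
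$$\mathsf d_uh\ge-2q_u1\{\operatorname{osc}D_u\le x_1\}+c_B\eta_u1\{\operatorname{osc}D_u\le x_0\}1_{\mathcal L_u(B)} .$$
*In particular, by induction, $D_u\ne0$ almost surely and $h_u$ is integrable.*

*Proof.* First consider agreement. Let $i$ and $j$ be maximal and minimal coordinates of $D$. Since $r<0$, equation (3) and Lemma A.1(3) show that $D_i-D_j$ does not decrease, whichever arm is played. Hence $h$ does not decrease.

Choose $x_0\le\frac12$ so small that $\operatorname{osc}D\le x_0$ implies $q\le p_i/2$. Both runs then play $i$ with probability at least $p_i/2\ge c$. On $\mathcal L_u(B)$, this multiplies $\operatorname{osc}D$ by at least $1+c_B\eta$. It therefore increases $h$ by at least $\min\{\log2,\log(1+c_B\eta)\}$, which gives the positive term.

Now condition on a disagreement, with $A=k$ and $\tilde A=l$. By (4), the new value of $D_k-D_l$ is uniform on an interval of length at least 1. Thus $\operatorname{osc}D_{u+1}\le z$ has conditional probability at most $2z$, and the conditional mean of $h_{u+1}$ is at least $-\int_0^\infty2e^{-v}dv=-2$. Since $h_u\le0$, the mean change is at least $-2$.

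Finally, $W$ is bounded. So for a large constant $x_1$, the condition $\operatorname{osc}D>x_1$ implies $h_u=h_{u+1}=0$. ∎

These lemmas imply that, on a loss task and for a large constant $N$,
$$\mathsf d_u(NG+h)\ge c_B\,\eta_u1_{\mathcal L_u(B)} .\tag{5}$$
Indeed, half of $N\mathsf d_uG$ absorbs the negative term of Lemma A.3. On $\mathcal L_u(B)$, the positive term of that lemma handles $\operatorname{osc}D\le x_0$. For $\operatorname{osc}D>x_0$, the other half of $N\mathsf d_uG$ is at least $c_B\eta\|D\|/R$, and $\|D\|/R\ge c$.

The next lemma is the only place where a third arm is used.

**Lemma A.4 (Transverse jumps).** *Let $K\ge3$, $\psi=\psi_\gamma$ and $B,\zeta>0$. There are $\kappa\in(0,1]$ and $c'>0$ with the following property. On a loss task with $\operatorname{osc}w\le\kappa$, and on the event*
$$\mathcal E_u=\Big\{\eta_u\|X_u\|\le B,\quad\min_{i\ne j}\eta_u|X_{u,i}-X_{u,j}|\ge\zeta,\quad\eta_u\|D_u\|\le\kappa\Big\},$$
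*we have $\mathbb E_u[\|D_u\wedge W_u\|^21_{\mathcal D_u}]\ge c'\eta_u\|D_u\|^3$.*

*Proof.* Let $x$ have norm at most $B$ and coordinate gaps at least $\zeta$. Put $\pi=\operatorname{softmax}(x)$, $p=\psi_\gamma(x)$, and
$$J=\nabla\psi_\gamma(x)=(1-\gamma)(\operatorname{Diag}\pi-\pi\pi^\top),\qquad v_{ij}=\Pi(e_i/p_i-e_j/p_j).$$
We claim that every unit vector $d\perp\mathbf 1$ satisfies
$$\max_m\Big(|(Jd)_m|\cdot\min_{k\ne m}\|d\wedge v_{mk}\|\Big)>0.\tag{6}$$
If $d$ is parallel to no $v_{ij}$, this holds because $Jd\ne0$. If $d$ is parallel to $v_{ij}$, choose $m\notin\{i,j\}$. Then
$$(Jv_{ij})_m=(1-\gamma)\,\pi_m\,(\pi_j/p_j-\pi_i/p_i)\ne0,$$
because $\pi_i\ne\pi_j$ and $z\mapsto z/((1-\gamma)z+\gamma/K)$ is strictly increasing. The unique largest and smallest coordinates of $v_{ij}$ are $i$ and $j$, so no $v_{mk}$ is parallel to it. This proves (6).

By compactness, the left side of (6) is bounded below uniformly in $(x,d)$. Both factors are bounded above, so for the maximizing $m$ both are bounded below.

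Take $x=\eta X$ and $d=D/\|D\|$. Taylor's formula gives $\Delta p_m=\eta\|D\|((Jd)_m+O(\kappa))$. For small $\kappa$, exactly one run therefore plays $m$ with probability at least $|\Delta p_m|\ge c\eta\|D\|$. On that event, (4) gives $W=\pm|r|v_{mk}+O(\kappa)$ for some $k\ne m$. Hence $\|d\wedge W\|\ge c$ for small $\kappa$. Multiplying the two estimates proves the lemma. ∎

Under the hypotheses of Lemma A.4, and for a large constant $N$,
$$\mathsf d_u(NR+h)\ge c\,\eta_u1_{\mathcal E_u}.\tag{7}$$
Here the term $cNq/R^3$ from Lemma A.2 absorbs the negative term of Lemma A.3. On $\mathcal E_u\subseteq\mathcal L_u(B+1)$, Lemma A.3 handles $\operatorname{osc}D\le x_0$ and Lemma A.4 handles $\operatorname{osc}D>x_0$.

### A.2 Amplification of One Reward

*Proof of Theorem 4.3.* Put $\Lambda=t^{1-\alpha}$ and $\mathcal I=\{u:t/2\le u<t\}$. Both $\sum_{u\le t}\eta_u$ and $\sum_{u\in\mathcal I}\eta_u$ have order $\Lambda$, and $\eta_t\Lambda\asymp t^{1-2\alpha}$. By hypothesis, we may assume that $\Lambda$ exceeds any fixed multiple of $\log(e/|\delta|)$.

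**Upper bounds.** Let $y_u=(\mathbb E\|D_u\|^2)^{1/2}$. Lemma A.1 gives $y_{u+1}^2\le y_u^2+C\eta_uy_u$, so $y_{u+1}\le y_u+C\eta_u$. Hence
$$\mathbb E\|D_t\|^2\le C\Lambda^2.\tag{8}$$
For $K=2$, Lemma A.2 also gives
$$\mathbb EG_u\le C\Lambda\qquad(s\le u\le t).\tag{9}$$
By Jensen's inequality, $m=\mathbb E\|D_t\|$ then satisfies $m\log m\le C\Lambda$, so $m\le C\Lambda/\log t$. Both upper bounds now follow from $\|\Delta p_{t+1}\|\le C\eta_t\|D_t\|$.

**Choice of task for $K\ge3$.** We find constants $B,\zeta$ such that the first two conditions of $\mathcal E_u$ hold with probability at least $\frac12$, on average over $u\in\mathcal I$.

For $\alpha>\frac12$, take $w_i=-\frac12-i/\Lambda$. The mean of $\eta_uX_u$ is $\eta_uu\Pi w$. For $u\in\mathcal I$, it has norm at most $\eta_1K^{3/2}$ and coordinate gaps at least $\eta_1/2$. The centered part has second moment at most $Ct^{1-2\alpha}$, which tends to zero. So $B=\eta_1K^{3/2}+1$ and $\zeta=\eta_1/4$ work. For large $\Lambda$, this is a loss task with $\operatorname{osc}w\le\kappa$.

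For $\alpha=\frac12$, take $w=-\frac12\mathbf 1$. Then $\mathbb E\|\eta_uX_u\|^2\le C$, so for a large $B$ the first condition fails with probability at most $\frac14$. For $i\neq j$, the martingale $Y_u=X_{u,i}-X_{u,j}$ has bounded increments and conditional variance at least $c$. Let $f(y)=\sqrt{\ell^2+y^2}$ with $\ell=\zeta/\eta_t$, which is at least 1 for large $t$. The function $f$ is convex, and $f''\ge c/\ell$ on $|y|\le \ell+C$. Therefore
$$\frac c\ell\sum_{u<t}\mathbb P(|Y_u|\le \ell)\le\mathbb Ef(Y_t)-\ell\le\mathbb E|Y_t|\le C\sqrt t .$$
The sum is thus at most $C\zeta t$, with $C$ independent of $\zeta$. Since $\eta_u\ge\eta_t$, a union bound over pairs shows that for small $\zeta$ the second condition fails with average probability at most $\frac14$.

**Lower bound for $K\ge3$.** We first show that $\mathbb E\|D_t\|\ge c\Lambda$. Suppose that $\mathbb P(\eta_u\|D_u\|>\kappa)\ge\frac14$ for some $u\in\mathcal I$. Since $\|D\|$ is a submartingale,
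$$\mathbb E\|D_t\|\ge\kappa/(4\eta_u)\ge ct^\alpha\ge c\Lambda.$$
Otherwise $\mathbb P(\mathcal E_u)\ge\frac14$ on average over $\mathcal I$. Sum (7) from $s$ to $t-1$, and use $h_t\le0$ and $h_s\ge\log|\delta|$. This gives
$$N(1+\mathbb E\|D_t\|)\ge N\,\mathbb ER_t\ge N+\log|\delta|+c\Lambda,$$
so again $\mathbb E\|D_t\|\ge c\Lambda$.

For both tasks $\eta_t^2\,\mathbb EZ_t\le C$, so $\mathbb P(\mathcal L_t(B')^c)\le C/B'^2$. By (8) and Cauchy–Schwarz,
$$\mathbb E\big[\|D_t\|1_{\mathcal L_t(B')^c}\big]\le C\Lambda/B'.$$
For a large constant $B'$ we obtain $\mathbb E[\|D_t\|1_{\mathcal L_t(B')}]\ge c\Lambda$. Lemma A.1(3) now gives $\mathbb E\|\Delta p_{t+1}\|\ge c\eta_t\Lambda$.

**Lower bound for $K=2$.** Take $w=-\frac12\mathbf 1$. Then $\mathbb EZ_u\le Cu$, so $\mathbb P(\mathcal L_u(B))\ge\frac12$ for a large constant $B$. Summing (5) gives $\mathbb EG_t\ge c\Lambda$.

It remains to show that this expectation is not carried by saturated policies. Let $Q_u=\mathbb E[G_uZ_u]$. Lemma A.1, together with $\|\nabla G\|\le1+\log R$ and $R\le G$, gives
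$$\mathbb E_u|G_{u+1}-G_u|\le C\eta_uG_u,\qquad \mathbb E_uZ_{u+1}-Z_u\le C,\qquad|Z_{u+1}-Z_u|\le C(1+\sqrt{Z_u}).$$
Expand the increment of $GZ$ into its three terms. Using $\mathsf d_uG\le C\eta_u$, (9) and Cauchy–Schwarz,
$$Q_{u+1}-Q_u\le C\eta_uu+C\,\mathbb EG_u+C\eta_u\,\mathbb E\big[G_u(1+\sqrt{Z_u})\big]\le C\Lambda+C\eta_u\sqrt{\Lambda Q_u}.$$
Since $Q_s\le Cs$, the maximum $Q=\max_{s\le u\le t}Q_u$ satisfies $Q\le Ct\Lambda+C\Lambda\sqrt{\Lambda Q}$. As $\Lambda^2\le t$, this implies $Q\le Ct\Lambda$.

Outside $\mathcal L_t(B')$ we have $Z_t\ge cB'^2t$. Hence $\mathbb E[G_t1_{\mathcal L_t(B')^c}]\le C\Lambda/B'^2$, and $\mathbb E[G_t1_{\mathcal L_t(B')}]\ge c\Lambda$ for a large constant $B'$. Finally, $\|D_t\|\le Ct$ gives $G_t\le C(1+\|D_t\|)\log t$. Therefore
$$\mathbb E\big[\|D_t\|1_{\mathcal L_t(B')}\big]\ge c\Lambda/\log t,$$
and Lemma A.1(3) completes the proof. ∎

*Proof of Theorem 4.6.* Let $\tau$ be the smaller of $T$ and the first $u\ge1$ with $\eta^2Z_u>1$. The event $\mathcal L_u(1)$ holds for $u<\tau$, so Lemmas A.1–A.3 apply until time $\tau$.

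Optional stopping gives $\mathbb EZ_\tau\le C\,\mathbb E\tau$, and hence $\mathbb P(\tau<T)\le C\eta^2\,\mathbb E\tau$. Either $\mathbb P(\tau=T)\ge\frac12$ or $\mathbb E\tau\ge c/\eta^2$. In both cases $\mathbb E\tau\ge cT$. Summing (5) up to $\tau$ yields
$$N\,\mathbb EG_\tau\ge\log|\delta|+c\eta(\mathbb E\tau-1)\ge c\eta T .$$
Let $m^2=\mathbb ER_\tau^2$. The map $y\mapsto\sqrt y\log\sqrt y$ is concave on $[1,\infty)$, so $1+m\log m\ge c\eta T$. Thus $m\ge c\eta T/\log(\eta T)$.

By Lemma A.1(1), $m^2\le C+C\,\mathbb E\sum_{u<\tau}q_u$. The last expectation is at most the expected number of disagreements, which proves the theorem. ∎

### A.3 The Critical Gain

*Proof of Theorem 4.1.*

**Part (a).** Put $M=\eta_1(V+U\operatorname{Diag}(w))$, so that $\|M\|=\beta/(1-\gamma)$. The logits after round $t$ are $S_t/t$, where
$$S_t=\sum_{u\le t}(M+\eta_1\epsilon_uU)e_{A_u}.$$
Since $\|p_u\|\le1-\gamma+K^{-1/2}$, we have $\|Mp_u\|\le\beta+\frac12$ for large $K$. By Burkholder's inequality, the martingale $S_t-\sum_{u\le t}Mp_u$ has fourth moment at most $Ct^2$. The same holds in the perturbed run, where the shock adds only a bounded term. So with probability at least $1-C/t^2$, both logit vectors lie in the ball of radius $B=(1-\varepsilon)\log K+1$.

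On this ball, Jensen's inequality gives $\sum_je^{x_j}\ge Ke^{-B/\sqrt K}$. For large $K$, every softmax coordinate is therefore at most $3K^{-\varepsilon}$, and $\|\nabla\psi_\gamma\|\le3(1-\gamma)K^{-\varepsilon}$.

Let $H_t=\tilde S_t-S_t$. Its next increment has conditional mean $M\Delta p_{t+1}$. This mean is always bounded, and its norm is at most $b_K\|H_t\|/t$ on the event above. The increment vanishes on agreement, so its conditional second moment is at most $Cq_t\le C\|H_t\|/t$.

Put $y_t=(\mathbb E\|H_t\|^2)^{1/2}$, and apply Cauchy–Schwarz on the exceptional event. We obtain
$$y_{t+1}^2\le(1+2b_K/t)\,y_t^2+Cy_t/t,\qquad\text{so}\qquad y_{t+1}+C/b_K\le(1+b_K/t)(y_t+C/b_K).$$
Since $y_s\le C$, it follows that $y_t\le C(t/s)^{b_K}$. Finally, $\mathbb E\|\Delta p_{t+1}\|\le y_t/t$.

**Part (b).** The logits are $\eta_tz_t$, where $z_t=\sum_{u\le t}(1+\epsilon_u)e_{A_u}$. Let $\pi_{t+1}=\operatorname{softmax}(\eta_tz_t)$. Fix $t_0>s$ from which the step-size condition holds, and put $a=(1-\gamma)(1+\varepsilon/2)/(1+\varepsilon)$.

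Say that arm $i$ *leads* at time $t\ge t_0$ if $z_{t,i}-z_{t,j}\ge at$ for all $j\ne i$. All logit gaps from $i$ are then at least $(1+\varepsilon/2)\log K$. For large $K$, this gives $\pi_{t+1,i}\ge1-K^{-\varepsilon/2}\ge\frac23$ and
$$p_{t+1,i}-p_{t+1,j}\ge a':=(1-\gamma)(1-2K^{-\varepsilon/2})>a .$$

Suppose that $i$ leads at $t_0$ with an extra margin $m$. For the lead to be lost first at time $t$, the martingale part of some $z_i-z_j$ must have fallen by at least $m+(a'-a)(t-t_0)$. Its increments are sub-Gaussian. By the exponential maximal inequality, $i$ leads forever with probability at least $1-Ke^{-cm}$.

Let $\varphi:[0,1]\to[0,1]$ be Lipschitz, zero on $[0,\frac13]$ and one on $[\frac23,1]$. Define $F_t(\delta)=\mathbb E\varphi(\tilde\pi_{t,A_s})$ for the run with shock $\delta$. As $\delta\to+\infty$, the margin of $A_s$ at $t_0$ tends to infinity in probability. Hence
$$\lim_{\delta\to+\infty}\liminf_tF_t(\delta)=1.\tag{10}$$
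Without a shock, there is positive probability that $A_{s+1}\ne A_s$, that $\epsilon_{s+1}$ is very large, and that all other noise variables up to $t_0$ lie in $[-1,1]$. Then $A_{s+1}$ leads forever with probability at least $\frac12$. Hence
$$\limsup_tF_t(0)<1.\tag{11}$$

Now suppose that some $\delta\ne0$ is forgotten. Let $\Phi_t(y)$ be the expectation of $\varphi(\pi_{t,A_s})$ given the history through the action of round $s$, with the noise of that round set to $y$. Then
$$\mathbb E|\Phi_t(\epsilon_s+\delta)-\Phi_t(\epsilon_s)|\le C\,\mathbb E\|\Delta p_t\|\to0 .$$
The noise $\epsilon_s$ is independent of that history, and for every integer $k$ the law of $\epsilon_s+k\delta$ is absolutely continuous with respect to the law of $\epsilon_s$. Since $\Phi_t$ is bounded, $F_t((k+1)\delta)-F_t(k\delta)\to0$ for every $k$. Telescoping gives $F_t(k\delta)-F_t(0)\to0$. For $k\delta$ large and positive, this contradicts (10) and (11). ∎

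### A.4 The Elimination Policy

*Proof of Proposition 5.1.*

**Stability.** While the actions agree, the two runs have the same active set, and their values of $\max_{j\in\mathcal A}S_j-S_i$ differ by at most $|\delta|$. Thus
$$|\tilde\theta-\theta|\le\big(e^{|\delta|/\sqrt T}-1\big)\theta\le2|\delta|\theta/\sqrt T.$$
In the unperturbed run, the expected sum of all the values $\theta$ equals the expected number of deletions, which is at most $K$. By Assumption 3.2, the runs ever disagree with probability at most $C|\delta|/\sqrt T$. Until they do, $\|\Delta p\|\le2\sqrt2\,|\delta|/\sqrt T$, and $\|\Delta p\|\le\sqrt2$ always. This proves the stability bound.

**Regret.** By Hoeffding's inequality, with probability at least $1-2K/T$, the sum of the first $k$ recorded rewards of each arm $i$ is within $3\sqrt{T\log T}$ of $kw_i$ for every $k\le T$. On this event, every test of a fixed best arm has
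$$\theta\le T^{-3}e^{6\sqrt{\log T}}\le e^9T^{-2}.$$
So this event holds and the best arm survives, except with probability $O(K/T)$.

In that case, an arm with gap $\Delta_i$ is deleted by the first cycle $k$ with $k\Delta_i\ge3\sqrt T\log T+6\sqrt{T\log T}$. Apart from at most $K$ deletion rounds in total, each cycle plays each active arm at most twice. Each arm therefore contributes $O(\sqrt T\log T)$ regret, and the exceptional event contributes $O(K)$. ∎
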